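# Hybrid steepest descent for the split feasibility problem beyond strong monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the algorithm $x_{n+1}=P_C[I-\gamma A^*(I-P_Q)A]P_C[x_n-\alpha_nGx_n]$ for a consistent split feasibility problem in Hilbert spaces, where $0<\gamma<2/\|A\|^2$, $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Jung proved its strong convergence for a class of Lipschitzian, strongly monotone operators $G$. We show that if $G$ is continuous, bounded on bounded sets and of class $(S_+)$, then every bounded sequence of iterates is relatively compact in norm. Such a sequence converges strongly if $G$ is also strictly pseudomonotone on the solution set. These conditions are exact in the following sense. For $G$ defined on the whole space and Lipschitzian on bounded sets, the iterates converge strongly to a limit independent of the starting point, for all consistent problems with bounded $C$ and all parameters as above, if and only if $G$ is strictly pseudomonotone and of class $(S_+)$. We also describe the cluster set of bounded iterates for Lipschitzian operators of class $(S_+)$ without any monotonicity.

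*Keywords:* Split feasibility problem, hybrid steepest descent, variational inequality, class $(S_+)$, pseudomonotone operator, strong convergence.

*2020 MSC:* 47J20, 47J25, 47H05, 47H09.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP), which goes back to Censor and Elfving [10], asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}.\tag{1.1}$$
It is called consistent when $\Gamma\neq\emptyset$. In that case, for $0<\gamma<2/\|A\|^2$, the set $\Gamma$ is the fixed point set of
$$T=P_C[I-\gamma A^*(I-P_Q)A]P_C.\tag{1.2}$$
Iterating $T$ gives Byrne's CQ algorithm [7], which converges weakly [22]. By Hundal's example [14], it need not converge in norm.

Yamada's hybrid steepest descent method [23] obtains norm convergence by adding small steps along an operator $G$. For the SFP it takes the form
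$$x_{n+1}=T(x_n-\alpha_nGx_n),\quad n\ge0,\tag{1.3}$$
and its target is a solution of the variational inequality
$$x^*\in\Gamma,\qquad\langle Gx^*,q-x^*\rangle\ge0,\quad\forall q\in\Gamma.\tag{1.4}$$
Jung [15, Theorem 3.5] proved that (1.3) converges strongly to the unique solution of (1.4) whenever

(C1) $\{\alpha_n\}\subset[0,1]$ and $\alpha_n\to0$;

(C2) $\sum_{n=0}^\infty\alpha_n=\infty$.

In his theorem $G=\mu F-\sigma V$, where $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $V$ is $l$-Lipschitzian, and
$$0<\mu<2\eta/\kappa^2,\qquad 0<\sigma l<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.\tag{1.5}$$
In particular, $G$ is Lipschitzian and strongly monotone.

This assumption, or its counterpart that $I-G$ is a contraction, remains standard in later work; see [9, 17, 19]. Several relaxations are known. Suzuki [21] replaced contractions by Meir–Keeler contractions, for which $G$ is still uniformly monotone. In finite dimensions, Ogura and Yamada [20] treated convex objectives that are not strictly convex, and Cegielski, Gibali, Reich and Zalas [8] removed the Lipschitz condition. Merely monotone operators in Hilbert spaces have been handled under additional hypotheses on the constraints and parameters, or by other algorithms; see [11, 18].

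In this paper we keep Jung's algorithm and conditions (C1) and (C2), and ask for which operators his conclusion holds. The answer involves two classical notions, the class $(S_+)$ and strict pseudomonotonicity, which are recalled in Section 2. For consistent problems we prove the following.

- If $G$ is continuous, bounded on bounded sets and of class $(S_+)$, then bounded iterates are relatively compact in norm. They converge strongly if $G$ is also strictly pseudomonotone on $\Gamma$ (Theorem 3.3). No error bound or compactness is assumed for $C$, $Q$ or $A$. Together with a simple test for boundedness, this contains Jung's theorem.
- If $G$ is also Lipschitzian on $\Gamma$, but not necessarily pseudomonotone, the cluster set of bounded iterates is internally chain transitive for the projected flow of $-G$ on $\Gamma$. This gives strong convergence for nonconvex objectives with countably many stationary points on $\Gamma$ (Theorem 3.5).
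- Among operators on $H_1$ that are Lipschitzian on bounded sets, Jung's conclusion holds for all problems with bounded $C$ and all admissible parameters *exactly* when $G$ is strictly pseudomonotone and of class $(S_+)$ (Theorem 3.6).

To our knowledge, the compactness theorem and the characterization are new. Condition $(S_+)$ supplies no contraction factor or uniform modulus, so the usual recursive estimate for $\|x_n-x^*\|^2$ is unavailable. We instead choose a weakly convergent subsequence that stays as far as possible from its weak limit, and examine the iterates just before it.

The necessity proof builds, for each strictly pseudomonotone operator outside $(S_+)$, a counterexample in the tradition of Baillon [1] and Hundal [14]. It uses a polygonal version of the idea that suitable self-contracted curves [12] are gradient curves of convex functions [13]. The dynamical statement uses the limit set theorem of Benaïm and Hirsch [4].

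## 2. Preliminaries and lemmas

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $\rightharpoonup$ for weak convergence, $\to$ for strong convergence, and $P_K$ for the metric projection. For $z\in K$,
$$z=P_Kx\iff\langle x-z,y-z\rangle\le0,\quad\forall y\in K.\tag{2.1}$$
An operator $G:K\to H$ is called:

(1) *strictly pseudomonotone* on $K$ (see [16]) if, for distinct $x,y\in K$,
$$\langle Gx,y-x\rangle\ge0\ \Longrightarrow\ \langle Gy,y-x\rangle>0;$$

(2) *of class $(S_+)$* on $K$ (see [6]) if, for sequences in $K$,
$$y_j\rightharpoonup y\ \text{ and }\ \limsup_{j\to\infty}\langle Gy_j,y_j-y\rangle\le0\ \Longrightarrow\ y_j\to y.$$

Strongly monotone operators have both properties. In finite dimensions (2) is automatic.

We use three known results.

**Lemma 2.1** ([2, 22]). *Suppose that $\Gamma\ne\emptyset$ and $0<\gamma<2/\|A\|^2$. The mapping $T$ in (1.2) is averaged and $Fix(T)=\Gamma$. In particular, $T$ is nonexpansive, and there is $\nu>0$ such that*
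$$\|Tx-q\|^2\le\|x-q\|^2-\nu\|x-Tx\|^2,\quad x\in H_1,\ q\in\Gamma.$$
*If $y_j\rightharpoonup y$ and $y_j-Ty_j\to0$, then $y\in\Gamma$.*

**Lemma 2.2** ([5, Chapter III]). *Let $G:K\to H$ be $L$-Lipschitzian. For each $u\in K$ there is a unique locally Lipschitzian curve $\xi:[0,\infty)\to K$ with $\xi(0)=u$ such that, for almost every $t$,*
$$\langle\xi'(t)+G\xi(t),q-\xi(t)\rangle\ge0,\quad\forall q\in K.\tag{2.2}$$
*The formula $\Phi_tu=\xi(t)$ defines a continuous semiflow on $K$, and $\|\Phi_tu-\Phi_tv\|\le e^{Lt}\|u-v\|$.*

We call $\Phi$ the *projected flow* of $-G$ on $K$. A nonempty compact set $\Omega\subset K$ is *internally chain transitive* if $\Phi_t\Omega=\Omega$ for all $t\ge0$ and the following holds. For all $u,v\in\Omega$ and $\varepsilon,s>0$, there are $u_0,\dots,u_k\in\Omega$, with $k\geq1$, and times $s_i\ge s$ such that
$$\|u_0-u\|<\varepsilon,\qquad\|\Phi_{s_i}u_i-u_{i+1}\|<\varepsilon\quad(0\le i<k),\qquad u_k=v.$$

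**Lemma 2.3** ([4]; [3, Theorem 5.7]). *Let $X:[0,\infty)\to K$ be continuous with relatively compact range. Suppose that, for every $b>0$,*
$$\lim_{s\to\infty}\ \sup_{0\le t\le b}\|X(s+t)-\Phi_tX(s)\|=0.$$
*Then the set of strong cluster points of $X(s)$ as $s\to\infty$ is internally chain transitive.*

The next lemma makes alternating projections follow prescribed segments. It is needed only for the necessity proof.

**Lemma 2.4.** *Let $Y$ be a closed subspace of $H$, let $e_0\perp Y$ be a unit vector, and let $C=\{y\in Y:\|y\|\le R\}$. Let $\{u_i\}_{i\ge1}\subset C$, and let $J$ be a set of indices such that*
$$c_i:=\inf_{m\ge i+2}\langle u_{i+1}-u_i,u_m-u_{i+1}\rangle>0,\quad i\in J.\tag{2.3}$$
*Then there are a closed convex set $Q\subset H$ with $C\cap Q\neq\emptyset$ and integers $k_i\ge1$ such that $(P_CP_Q)^{k_i}u_i=u_{i+1}$ for all $i\in J$.*

*Proof.* Put $d_i=u_{i+1}-u_i$, which is nonzero for $i\in J$. Starting with $h_1=1$, choose successively $h_{i+1}\in(0,h_i)$ so that:

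(a) if $i+1\in J$, then $h_{i+1}(1+2R/\|d_{i+1}\|)\le h_i$;

(b) if $i\in J$, then $(h_i-h_{i+1})c_i\ge h_{i+1}\|d_i\|^2$;

(c) if $i\in J$ and $\lambda_i:=(h_i-h_{i+1})/\|d_i\|$, then $k_i:=\log(h_i/h_{i+1})/\log(1+\lambda_i^2)$ is a positive integer.

This is possible because (a) and (b) hold for all small $h_{i+1}$, while the quotient in (c) is continuous in $h_{i+1}$ and tends to infinity as $h_{i+1}\downarrow0$.

For $i\in J$, define an affine function on $H$ by
$$\psi_i(x)=h_{i+1}-\frac{h_i-h_{i+1}}{\|d_i\|^2}\langle d_i,x-u_{i+1}\rangle.$$
Its gradient lies in $Y$ and has norm $\lambda_i$. We have $\psi_i(u_i)=h_i$ and $\psi_i(u_{i+1})=h_{i+1}$. For $m\ge i+2$, (b) gives $\psi_i(u_m)\le0$. For $m<i$, (a) gives $\psi_i(u_m)\le h_i+2R\lambda_i\le h_{i-1}\le h_m$. Thus $\psi_i(u_m)\le h_m$ for all $m$. Comparing values at the endpoints, we get
$$\psi_m\le\psi_i\ \text{ on }[u_i,u_{i+1}],\quad i,m\in J.\tag{2.4}$$
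Set
$$Q=\bigcap_{i\in J}Q_i,\qquad Q_i=\{x\in H:\psi_i(x)\le\langle x,e_0\rangle\}.$$
A weak cluster point $u$ of $\{u_m\}$ lies in $C$ and satisfies $\psi_i(u)\le0$ for all $i\in J$. Hence $u\in C\cap Q$.

Let $i\in J$, and let $y\in[u_i,u_{i+1}]$ satisfy $h:=\psi_i(y)\ge(1+\lambda_i^2)h_{i+1}$. The formula for the projection onto a half-space gives
$$P_{Q_i}y=y^++\frac{h}{1+\lambda_i^2}e_0,\qquad y^+=y-\frac{h}{1+\lambda_i^2}\nabla\psi_i.$$
Here $\psi_i(y^+)=h/(1+\lambda_i^2)\ge h_{i+1}$, so $y^+\in[u_i,u_{i+1}]$. By (2.4), $P_{Q_i}y\in Q$. Therefore $P_Qy=P_{Q_i}y$ and $P_CP_Qy=y^+$. Starting at $u_i$, each step thus stays on the segment and divides $\psi_i$ by $1+\lambda_i^2$. By (c), the point $u_{i+1}$ is reached after $k_i$ steps. $\square$

## 3. Iterative algorithms

The following assumptions are in force up to and including Theorem 3.5:

- $H_1,H_2,C,Q,A$ are as in Section 1, and $\Gamma\ne\emptyset$;
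- $0<\gamma<2/\|A\|^2$, and $T$ is given by (1.2);
- $G:C\to H_1$ is continuous and bounded on bounded sets;
- $\{\alpha_n\}$ satisfies (C1) and (C2), and $\{x_n\}$ is generated by (1.3) from $x_0\in C$.

We denote the solution set of (1.4) by $S$.

We begin with the implicit algorithm of [15],
$$x_t=T(x_t-tGx_t).\tag{3.1}$$
Here the classical use of $(S_+)$ applies directly. We do not claim that (3.1) is solvable in this generality.

**Proposition 3.1.** *Let $G$ be of class $(S_+)$ on $C$, and let $\{x_t\}_{0<t<t_0}$ be a bounded family of solutions of (3.1). Every sequence of parameters tending to $0$ has a subsequence along which $x_t$ converges strongly to a point of $S$.*

*Proof.* Let $M=\sup_t\|Gx_t\|$. Nonexpansiveness gives $\|x_t-Tx_t\|\le tM$ and $\|x_t-q\|\le\|x_t-q-tGx_t\|$ for $q\in\Gamma$. Squaring the latter inequality, we obtain
$$\langle Gx_t,x_t-q\rangle\le tM^2/2.$$
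Along a subsequence, $x_t\rightharpoonup\bar x$, and $\bar x\in\Gamma$ by Lemma 2.1. Taking $q=\bar x$ and using $(S_+)$ gives $x_t\to\bar x$. Passing to the limit for arbitrary $q$ gives $\bar x\in S$. $\square$

For the explicit algorithm there is no such estimate at a single index. We first record its basic properties. Put $t_n=\sum_{k<n}\alpha_k$.

**Proposition 3.2.**

(i) *The sequence $\{x_n\}$ is bounded if there are $p\in\Gamma$ and $R,c>0$ such that*
$$\langle Gx,x-p\rangle\ge c\|Gx\|^2\quad\text{for all }x\in C\text{ with }\|x-p\|>R.\tag{3.2}$$
*This includes the case of bounded $C$.*

(ii) *Suppose that $\{x_n\}$ is bounded, and let $M>\sup_n\|Gx_n\|$. For $q\in\Gamma$ and $m\ge n$,*
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-2\alpha_n\langle Gx_n,x_n-q\rangle+M^2\alpha_n^2,\tag{3.3}$$
$$\|x_m-q\|\le\|x_n-q\|+M(t_m-t_n).\tag{3.4}$$
*Moreover, every weak cluster point of $\{x_n\}$ lies in $\Gamma$.*

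*Proof.* For $q\in\Gamma$ we have
$$\|x_{n+1}-q\|\le\|x_n-q-\alpha_nGx_n\|.\tag{3.5}$$

(i) For large $n$ we have $\alpha_n\le2c$. For such $n$, if $\|x_n-p\|>R$, then (3.2) and (3.5) give $\|x_{n+1}-p\|\le\|x_n-p\|$. Otherwise
$$\|x_{n+1}-p\|\le R+\sup\{\|Gx\|:x\in C,\ \|x-p\|\le R\}.$$
Boundedness follows by induction.

(ii) Both inequalities follow from (3.5). Fix $q\in\Gamma$ and put $D=\sup_n\|x_n-q\|$. The numbers $\|T^{k+1}x_n-T^kx_n\|$ are nonincreasing in $k$, and by Lemma 2.1 their squares have sum at most $D^2/\nu$. For fixed $k$ we also have $\|x_{n+k}-T^kx_n\|\le M(t_{n+k}-t_n)\to0$. Hence
$$\limsup_{n\to\infty}\|x_n-Tx_n\|\le\frac{D}{\sqrt{\nu(k+1)}}.$$
Let $k\to\infty$ and apply the last assertion of Lemma 2.1. $\square$

We now prove the main convergence theorem.

**Theorem 3.3.** *Let $G$ be of class $(S_+)$ on $C$, and suppose that $\{x_n\}$ is bounded, as is the case under (3.2). Then:*

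(i) *$\{x_n\}$ is relatively compact in norm, and $\operatorname{dist}(x_n,\Gamma)\to0$;*

(ii) *if $G$ is strictly pseudomonotone on $\Gamma$, then (1.4) has a unique solution $x^*$, and $x_n\to x^*$.*

*Proof.* Let $M$ be as in Proposition 3.2. The proof has five steps.

**Step 1.** We select a subsequence that is farthest from its weak limit.

Let $B$ be a closed ball of the closed linear span of $\{x_n\}$ that contains the sequence. This span is separable, so $B$ is compact and metrizable in the weak topology. The cluster points of $(x_n,\|x_n\|^2)$ in $(B,\text{weak})\times\mathbb R$ form a nonempty compact set. On this set the function $(\zeta,a)\mapsto a-\|\zeta\|^2$ is nonnegative and upper semicontinuous. It therefore attains its maximum, which we write as $\rho^2$ with $\rho\ge0$.

If $x_{k_j}\rightharpoonup\zeta$ and $\|x_{k_j}\|^2\to a$, then $\|x_{k_j}-\zeta\|^2\to a-\|\zeta\|^2$. Consequently,
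$$k_j\to\infty,\quad x_{k_j}\rightharpoonup\zeta\quad\Longrightarrow\quad\limsup_{j\to\infty}\|x_{k_j}-\zeta\|\le\rho,\tag{3.6}$$
and there are $n_j\to\infty$ and $\bar x\in B$ such that
$$x_{n_j}\rightharpoonup\bar x,\qquad\|x_{n_j}-\bar x\|\to\rho.\tag{3.7}$$
By Proposition 3.2, $\bar x\in\Gamma$. If $\rho=0$, every weakly convergent subsequence converges strongly to a point of $\Gamma$, and (i) follows. In Steps 2 and 3 we suppose that $\rho>0$.

**Step 2.** We bound $\langle Gx_k,x_k-\bar x\rangle$ from below on a block of indices ending at $n_j$.

There are $c>0$ and a relatively weakly open neighborhood $N$ of $\bar x$ in $B$ such that
$$x\in N\cap C,\quad\|x-\bar x\|\ge\rho/2\quad\Longrightarrow\quad\langle Gx,x-\bar x\rangle\ge c.\tag{3.8}$$
Otherwise metrizability would give $y_j\in C$ with $y_j\rightharpoonup\bar x$, $\|y_j-\bar x\|\ge\rho/2$ and $\langle Gy_j,y_j-\bar x\rangle<1/j$, contrary to $(S_+)$.

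Choose $\varepsilon>0$ such that $M\varepsilon\le c/2$ and $\{x\in B:\|x-\bar x\|\le\varepsilon\}\subset N$. Then choose $s>0$ such that
$$Ms<\rho/2,\qquad(\rho+Ms)^2\le\rho^2+\varepsilon^2.$$
Let $m_j\le n_j$ be the least index with $t_{n_j}-t_{m_j}\le s$. By (C1) and (C2), $m_j\to\infty$ and $t_{n_j}-t_{m_j}\to s$.

Suppose that $m_j\le k_j\le n_j$ and that $x_{k_j}\rightharpoonup\zeta$ along a subsequence. Then $\zeta\in\Gamma$, and (3.7), (3.4) and (3.6) give
$$\rho^2+\|\bar x-\zeta\|^2=\lim_{j\to\infty}\|x_{n_j}-\zeta\|^2\le(\rho+Ms)^2.$$
Hence
$$\|\zeta-\bar x\|\le\varepsilon,\tag{3.9}$$
and in particular $\zeta\in N$. Since $B\setminus N$ is weakly compact, it follows that for all large $j$ every $x_k$ with $m_j\le k\le n_j$ lies in $N$. For large $j$ and the same $k$, (3.4) also gives
$$\|x_k-\bar x\|\ge\|x_{n_j}-\bar x\|-Ms\ge\rho/2.$$
Thus, by (3.8), for all large $j$,
$$\langle Gx_k,x_k-\bar x\rangle\ge c,\quad m_j\le k\le n_j.\tag{3.10}$$

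**Step 3.** We derive a contradiction, which proves (i).

Passing to a subsequence, assume that $x_{m_j}\rightharpoonup\zeta\in\Gamma$. By (3.9) and (3.10), for large $j$,
$$\langle Gx_k,x_k-\zeta\rangle\ge c-M\varepsilon\ge c/2,\quad m_j\le k\le n_j.$$
Summing (3.3) with $q=\zeta$ over $m_j\le k<n_j$, we obtain
$$\|x_{n_j}-\zeta\|^2\le\|x_{m_j}-\zeta\|^2-\Big(c-M^2\sup_{k\ge m_j}\alpha_k\Big)(t_{n_j}-t_{m_j}).$$
By (3.6) and (3.7), this yields $\rho^2+\|\bar x-\zeta\|^2\le\rho^2-cs$, which is impossible. Therefore $\rho=0$.

**Step 4.** We show that $\{x_n\}$ converges under the hypothesis of (ii).

Let $\Omega\subset\Gamma$ be the set of strong cluster points of $\{x_n\}$. By (i) it is nonempty and compact, and so is its closed convex hull $K\subset\Gamma$. By Schauder's theorem, $x\mapsto P_K(x-Gx)$ has a fixed point $x^*\in K$. By (2.1), $\langle Gx^*,x-x^*\rangle\ge0$ for $x\in K$. Strict pseudomonotonicity gives
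$$\langle Gx,x-x^*\rangle>0,\quad x\in\Omega\setminus\{x^*\}.$$

Fix $\delta>0$. By (i) and the continuity of $G$, there are $c'>0$ and $n_0$ such that $\langle Gx_n,x_n-x^*\rangle\ge c'$ whenever $n\ge n_0$ and $\|x_n-x^*\|\ge\delta$. Increase $n_0$ so that $M^2\alpha_n\le c'$ and $M\alpha_n\le\delta$ for $n\ge n_0$. For these $n$, (3.3) and (3.4) give
$$\begin{aligned}\|x_n-x^*\|\ge\delta\ &\Longrightarrow\ \|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-c'\alpha_n,\\ \|x_n-x^*\|<\delta\ &\Longrightarrow\ \|x_{n+1}-x^*\|<2\delta.\end{aligned}$$
By (C2) the second case occurs for some $n\ge n_0$, and from then on $\|x_n-x^*\|<2\delta$. Thus $x_n\to x^*$.

**Step 5.** We show that $S=\{x^*\}$.

Suppose that $a:=\langle Gx^*,x^*-q\rangle>0$ for some $q\in\Gamma$. Then (3.3) gives $\|x_{n+1}-q\|^2\le\|x_n-q\|^2-a\alpha_n$ for all large $n$, contrary to (C2). Hence $x^*\in S$. If $y\in\Gamma\setminus\{x^*\}$, strict pseudomonotonicity now gives $\langle Gy,x^*-y\rangle<0$, so $y\notin S$. $\square$

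Specializing to the operators of [15], with an additional compact term, gives the following.

**Corollary 3.4.** *Let $G=\mu F-\sigma V+W$, where $F$ is Lipschitzian and $\eta$-strongly monotone, $V$ is $l$-Lipschitzian, $\sigma\ge0$ and $\sigma l<\mu\eta$. Let $W:C\to H_1$ be continuous, map bounded sets to relatively compact sets, and satisfy $\|Wx\|=o(\|x\|)$ as $\|x\|\to\infty$ in $C$. Then $\{x_n\}$ is relatively compact. If $G$ is strictly pseudomonotone on $\Gamma$, in particular if $W=0$, then $\{x_n\}$ converges strongly to the unique solution of (1.4).*

*Proof.* The operator $\mu F-\sigma V$ is Lipschitzian and $\beta$-strongly monotone with $\beta=\mu\eta-\sigma l$. If $y_j\rightharpoonup y$ in $C$, then $\langle Wy_j,y_j-y\rangle\to0$, and so
$$\langle Gy_j,y_j-y\rangle\ge\beta\|y_j-y\|^2+o(1).$$
Thus $G$ is of class $(S_+)$. For $p\in\Gamma$ and $\|x\|\to\infty$ we have $\langle Gx,x-p\rangle\ge(\beta-o(1))\|x-p\|^2$ and $\|Gx\|=O(\|x-p\|)$. Hence (3.2) holds, and Theorem 3.3 applies. $\square$

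Since $\tau\le\mu\eta$ in (1.5), the case $W=0$ contains [15, Theorem 3.5].

Next we drop pseudomonotonicity as well. The cluster set is then controlled by the restriction of $G$ to $\Gamma$.

**Theorem 3.5.** *Let $G$ be of class $(S_+)$ on $C$ and Lipschitzian on $\Gamma$, and suppose that $\{x_n\}$ is bounded. Let $\Phi$ be the projected flow of $-G$ on $\Gamma$, and let $\Omega$ be the set of strong cluster points of $\{x_n\}$.*

(i) *The set $\Omega$ is connected and internally chain transitive for $\Phi$, and $\operatorname{dist}(x_n,\Omega)\to0$.*

(ii) *If $x^*$ is a Lyapunov stable equilibrium of $\Phi$ and $\Phi_tu\to x^*$ for every $u\in\Gamma$, then $x_n\to x^*$.*

(iii) *Suppose that $G=\nabla\varphi$ on $\Gamma$ for a $C^1$ function $\varphi:H_1\to\mathbb R$, not necessarily convex. If $\varphi(S)$ has empty interior, then $\Omega\subset S$. If $S$ is at most countable, then $\{x_n\}$ converges strongly to a point of $S$.*

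*Proof.* (i) By Theorem 3.3, the sequence is relatively compact, $\operatorname{dist}(x_n,\Omega)\to0$, and $\varepsilon_n:=\operatorname{dist}(x_n,\Gamma)\to0$. Taking $q=P_\Gamma x_n$ in (3.4), we get
$$\|x_m-x_n\|\le2\varepsilon_n+M(t_m-t_n),\quad m\ge n.\tag{3.11}$$
Let $\widetilde X$ be the piecewise affine curve through the points $(t_n,x_n)$ with $\alpha_n>0$, and put $X=P_\Gamma\widetilde X$. This is a continuous curve in $\Gamma$ with relatively compact range. For $t\in[t_n,t_{n+1}]$, the point $\widetilde X(t)$ is a convex combination of points $x_m$ with $m\ge n$ and $t_m\le t_{n+1}$. So (3.11) gives
$$\|X(t)-x_n\|\le3\varepsilon_n+M\alpha_n,\quad t\in[t_n,t_{n+1}].\tag{3.12}$$
Hence $\Omega$ is the cluster set of $X$ at infinity, and it is connected.

Let $s_j\to\infty$. By (3.11) and (3.12),
$$\|X(s_j+t)-X(s_j+t')\|\le M|t-t'|+o(1),$$
uniformly in $t,t'\ge0$. By the Arzelà–Ascoli diagonal argument, a subsequence of $X(s_j+\cdot)$ converges locally uniformly to an $M$-Lipschitzian curve $\xi$ in $\Gamma$. Sum (3.3) over the indices $n$ with $s_j+a\le t_n<s_j+b$. Using (3.12), (C1) and the uniform continuity of $G$ on compact sets, we obtain in the limit
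$$\|\xi(b)-q\|^2-\|\xi(a)-q\|^2\le-2\int_a^b\langle G\xi(t),\xi(t)-q\rangle\,dt$$
for $0\le a<b$ and $q\in\Gamma$. Thus (2.2), with $K=\Gamma$, holds wherever $\xi$ is differentiable, which is almost everywhere. By Lemma 2.2, $\xi(t)=\Phi_t\xi(0)$, and $X(s_j+t)-\Phi_tX(s_j)\to0$ locally uniformly along the subsequence. As $\{s_j\}$ was arbitrary, Lemma 2.3 applies.

(ii) Given $\varepsilon>0$, choose a relatively open neighborhood $U$ of $x^*$ in $\Gamma$ whose forward orbits stay within $\varepsilon$ of $x^*$. The open sets $\Phi_t^{-1}(U)$, $t\ge0$, cover $\Omega$, so finitely many of them do. For large $t$, the set $\Omega=\Phi_t\Omega$ therefore lies within $\varepsilon$ of $x^*$. Hence $\Omega=\{x^*\}$.

(iii) Let $\xi(t)=\Phi_tu$. Taking $q=\xi(t\pm h)$ in (2.2), dividing by $h$ and letting $h\downarrow0$, we find
$$(\varphi\circ\xi)'=-\|\xi'\|^2\quad\text{almost everywhere}.$$
Thus $\varphi$ is nonincreasing along orbits, and $\varphi(\Phi_1u)<\varphi(u)$ unless $u\in S$.

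We now use the standard Lyapunov argument (compare [3, Proposition 6.4]). Suppose that $\varphi$ is not constant on $\Omega$. Choose $c\notin\varphi(S)$ strictly between its minimum and maximum on $\Omega$, and put $\Omega_c=\{u\in\Omega:\varphi(u)\le c\}$. Then $\varphi(\Phi_1u)<c$ on $\Omega_c$. By compactness there is $\delta>0$ such that $\varphi(\Phi_tu)\le c-\delta$ for $u\in\Omega_c$ and $t\ge1$.

Since $\varphi$ is uniformly continuous on $\Omega$, every chain in $\Omega$ with times at least $1$ and sufficiently small $\varepsilon$ that starts near a minimizer stays in $\Omega_c$. It cannot end at a maximizer, which contradicts (i). So $\varphi$ is constant on the invariant set $\Omega$, and hence $\Omega\subset S$.

If $S$ is at most countable, then $\varphi(S)$ has empty interior, and the connected set $\Omega\subset S$ is a single point. $\square$

We now prove that the two properties used in Theorem 3.3 are necessary. The space $H_1\neq\{0\}$ and the operator $G$ are fixed, while the problem and the parameters vary.

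**Theorem 3.6.** *Let $G:H_1\to H_1$ be Lipschitzian on bounded sets. The following are equivalent.*

(a) *$G$ is strictly pseudomonotone and of class $(S_+)$ on $H_1$.*

(b) *For every consistent SFP with bounded $C\subset H_1$, problem (1.4) has a unique solution, and (1.3) converges strongly to it for every $x_0\in C$, every $\gamma\in(0,2/\|A\|^2)$ and every $\{\alpha_n\}$ satisfying (C1) and (C2).*

(c) *For every consistent SFP with bounded $C$, $H_2=H_1$ and $A=I$, and every $\{\alpha_n\}$ satisfying (C1) and (C2), algorithm (1.3) with $\gamma=1$ converges strongly to a limit independent of $x_0\in C$.*

*Proof.* Theorem 3.3 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Assume (c), in which case $T=P_CP_QP_C$. We prove (a) in five steps.

**Step 1.** We show that $G$ is strictly pseudomonotone.

Otherwise there are $x\ne y$ with $\langle Gx,y-x\rangle\ge0$ and $\langle Gy,x-y\rangle\ge0$. Take $C=[x,y]$ and $Q=H_1$. By (2.1), the iterates starting at $x$ and those starting at $y$ are both constant, contrary to (c).

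Suppose from now on that $G$ is not of class $(S_+)$. Then $H_1$ is infinite-dimensional. Property (c) is unchanged when $G$ is replaced by $G(\cdot+p)$. After such a translation and passage to a subsequence, there are $v_j,g\in H_1$ and $r>0$ with
$$v_j\rightharpoonup0,\qquad\|v_j\|\to r,\qquad Gv_j\rightharpoonup g,\qquad\limsup_{j\to\infty}\langle Gv_j,v_j\rangle\le0.$$
Let $L$ be a Lipschitz constant of $G$ on the closed ball of radius $2r$ about $0$.

Put $\delta_1=r/8$. Given $\delta_n$, choose an integer $N_n\ge2$ such that
$$\omega_n:=\Big(\frac{r+\delta_n}{r+2\delta_n}\Big)^{1/N_n}<\cos\theta_n,\qquad\theta_n:=\frac{\pi}{2N_n}.$$
This is possible because $(\cos(\pi/2N))^N\to1$. Then put
$$\delta_{n+1}=\frac{(\cos\theta_n-\omega_n)\delta_n}{32}.\tag{3.13}$$

**Step 2.** We construct an orthonormal sequence $e_0,e_1,\dots$ along which the steps in the direction $-G$ have little effect.

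Choose any unit vector $e_0$. For $n\ge1$ we write $p_n=(r+4\delta_n)e_n$ and $Y_n=\operatorname{span}\{e_1,\dots,e_n\}$, with $Y_0=\{0\}$. Suppose that $e_0,\dots,e_{n-1}$ have been chosen, and let
$$E=\operatorname{span}\{G0,\ g,\ e_0,\dots,e_{n-1},\ Gp_1,\dots,Gp_{n-1}\}.$$
Since $P_Ev_j\to0$, the unit vectors $f_j=(v_j-P_Ev_j)/\|v_j-P_Ev_j\|$ are defined for large $j$, and $rf_j-v_j\to0$. Hence $G(rf_j)\rightharpoonup g$ and $\limsup_j\langle G(rf_j),f_j\rangle\le0$.

On the other hand, $f_j\perp G0$, so Step 1 gives $\langle G(sf_j),f_j\rangle>0$ for every $s>0$. Thus $\langle G(rf_j),f_j\rangle\to0$. Also $\langle G(rf_j),e_m\rangle\to\langle g,e_m\rangle=0$ for $1\le m<n$. Taking $e_n=f_j$ with $j$ large, we get
$$\|P_{Y_n}G(re_n)\|\le\delta_n,\qquad\langle Gp_n,e_n\rangle>0.$$

Let $Y$ be the closed span of $\{e_n\}_{n\ge1}$. Since $e_m\perp Gp_n$ for $m>n$, we have $P_YGp_n=P_{Y_n}Gp_n$, and this vector has norm at most $(4L+1)\delta_n$. Set
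$$\beta_n=\frac1{(4L+1)n},\qquad z_n=P_Y(p_n-\beta_nGp_n).$$
Then $\|z_n-p_n\|\le\delta_n$, and
$$z_n=b_ne_n+y_n,\qquad r+3\delta_n\le b_n<r+4\delta_n,\qquad y_n\in Y_{n-1},\quad\|y_n\|\le\delta_n.\tag{3.14}$$

**Step 3.** We join $z_n$ to $p_{n+1}$ by a polygon.

For $0\le k\le N_n$ put
$$w_{n,k}=(r+2\delta_n)\,\omega_n^k\big(\cos(k\theta_n)e_n+\sin(k\theta_n)e_{n+1}\big).$$
These points lie on a spiral from $(r+2\delta_n)e_n$ to $(r+\delta_n)e_{n+1}$. Let $\{u_i\}$ be the list
$$z_1,\ w_{1,0},\dots,w_{1,N_1},\ p_2,\ z_2,\ w_{2,0},\dots,w_{2,N_2},\ p_3,\ z_3,\dots$$
All its terms lie in $C:=\{y\in Y:\|y\|\le2r\}$. Let $J$ consist of all indices $i$ except those for which $(u_i,u_{i+1})$ is one of the pairs $(p_n,z_n)$.

**Step 4.** We verify (2.3).

There are three kinds of segments $[u_i,u_{i+1}]$ with $i\in J$. In each case, $w$ denotes an arbitrary term of the list after $u_{i+1}$.

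*The segment from $z_n$ to $w_{n,0}$.* Here $\langle w,e_n\rangle\le\omega_n(r+2\delta_n)$ and $\|P_{Y_{n-1}}w\|\le\delta_{n+1}$. By (3.14),
$$\begin{aligned}\langle w_{n,0}-z_n,w-w_{n,0}\rangle&=(b_n-r-2\delta_n)\big(r+2\delta_n-\langle w,e_n\rangle\big)-\langle y_n,w\rangle\\&\ge\delta_n\big((1-\omega_n)r-\delta_{n+1}\big).\end{aligned}$$
The last number is positive by (3.13).

*The segment from $w_{n,k-1}$ to $w_{n,k}$.* Put $\Delta_k=w_{n,k}-w_{n,k-1}$ and $\chi(x)=\langle\Delta_k,x-w_{n,k}\rangle$. For $k<m\le N_n$, the vector $\Delta_m$ is a positive multiple of $\Delta_k$ rotated through the angle $(m-k)\theta_n<\pi/2$. Hence $\chi(w_{n,m})>0$ for these finitely many $m$, and in all cases $\chi(w_{n,N_n})\ge0$. Moreover,
$$\chi(0)=\|w_{n,k-1}\|\,\|w_{n,k}\|(\cos\theta_n-\omega_n)\ge r^2(\cos\theta_n-\omega_n).$$
Each point of $[0,p_{n+1}]$ has the form $\lambda w_{n,N_n}$ with $\lambda\ge0$ and
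$$1-\lambda\ge\frac{\delta_n-4\delta_{n+1}}{r+\delta_n}\ge\frac{\delta_n}{4r}.$$
Since $\chi$ is affine, (3.13) gives $\chi\ge8r\delta_{n+1}$ on $[0,p_{n+1}]$.

If $w$ is $p_{n+1}$ or a later term, its projection onto $\operatorname{span}\{e_n,e_{n+1}\}$ lies within $\delta_{n+1}$ of $[0,p_{n+1}]$. The vector $\Delta_k$ lies in this plane and has norm at most $4r$. Therefore $\chi(w)\ge4r\delta_{n+1}$.

*The segment from $w_{n,N_n}$ to $p_{n+1}$.* Its direction is a positive multiple of $-e_{n+1}$. By (3.14), every later term satisfies
$$\langle w,e_{n+1}\rangle\le b_{n+1}<\langle p_{n+1},e_{n+1}\rangle.$$

This proves (2.3) in all three cases.

**Step 5.** We obtain iterates that do not converge strongly.

Let $Q$ be given by Lemma 2.4, so that $C\cap Q\ne\emptyset$. For each $n$ there is an integer $K_n\ge1$ with $(P_CP_Q)^{K_n}z_n=p_{n+1}$. Since $z_n\in C\subset Y$, we also have $P_C(p_n-\beta_nGp_n)=z_n$.

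Take $x_0=p_1$. Let $\{\alpha_k\}$ consist of consecutive blocks, the $n$th being $\beta_n$ followed by $K_n-1$ zeros. This sequence satisfies (C1) and (C2). During the $n$th block, algorithm (1.3) carries $p_n$ to
$$(P_CP_Q)^{K_n}P_C(p_n-\beta_nGp_n)=p_{n+1}.$$
So $\{p_n\}$ is a subsequence of the iterates. Since $\|p_n-p_m\|\ge\sqrt2\,r$ for $n\ne m$, this contradicts (c). Hence $G$ is of class $(S_+)$. $\square$

For gradients of convex functions and for linear operators, the criterion takes a familiar form.

**Corollary 3.7.**

(i) *Let $G=\nabla\varphi$ be Lipschitzian on bounded sets, where $\varphi:H_1\to\mathbb R$ is convex. Then (b) of Theorem 3.6 holds if and only if $\varphi$ is constant on no nondegenerate segment and has the Kadec–Klee property: $y_j\rightharpoonup y$ and $\varphi(y_j)\to\varphi(y)$ imply $y_j\to y$.*

(ii) *Let $G$ be bounded and linear. Then (b) of Theorem 3.6 holds if and only if $G$ is strongly monotone.*

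*Proof.* (i) Strict pseudomonotonicity fails at $x\neq y$ exactly when both points minimize $\varphi$ on $[x,y]$, that is, when $\varphi$ is constant there. It remains to identify $(S_+)$ with the Kadec–Klee property. Let $y_j\rightharpoonup y$.

If $\limsup_j\langle Gy_j,y_j-y\rangle\le0$, then $\varphi(y_j)-\varphi(y)\le\langle Gy_j,y_j-y\rangle$ and weak lower semicontinuity give $\varphi(y_j)\to\varphi(y)$. So the Kadec–Klee property implies $(S_+)$.

Conversely, suppose that $\varphi(y_j)\to\varphi(y)$, and put $w_j=(y+y_j)/2$. Then $w_j\rightharpoonup y$ and
$$\langle Gw_j,w_j-y\rangle=\langle Gw_j,y_j-w_j\rangle\le\varphi(y_j)-\varphi(w_j).$$
The right side has nonpositive upper limit. Thus $(S_+)$ gives $w_j\to y$, and so $y_j\to y$.

(ii) Strong monotonicity implies (a). Conversely, (a) gives $\langle Gd,d\rangle>0$ for $d\ne0$, so this quadratic form is convex and weakly lower semicontinuous. Suppose that unit vectors $d_j$ satisfy $\langle Gd_j,d_j\rangle\to0$. Then all their weak cluster points are $0$, so $d_j\rightharpoonup0$, contrary to $(S_+)$. $\square$

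**Remark 3.8.** For nonlinear operators, condition (a) of Theorem 3.6 is weaker than strong monotonicity. The operator $Gx=x/(1+\|x\|^2)$ satisfies (a) and is not monotone.

For a second example, define $G$ on $\ell^2$ by $(Gx)_k=g_k(x_k)$, where $g_k$ is continuous, vanishes at $0$, and has slope $1$ on $[-1,1]$ and slope $1/k$ elsewhere. This operator is Lipschitzian and strictly monotone. It is of class $(S_+)$, because for each $x\in\ell^2$ all but finitely many $k$ satisfy $|x_k|\le1/2$, and for these $k$,
$$\big(g_k(x_k+d)-g_k(x_k)\big)d\ge|d|\min\{|d|,1/2\},\quad d\in\mathbb R.$$
It is not uniformly monotone even on bounded sets: if $x$ and $y$ are $2$ and $3$ times the $k$th unit vector, then $\langle Gx-Gy,x-y\rangle=1/k$. By contrast, the strictly monotone operator $(Gx)_k=x_k/k$ fails (b), by Corollary 3.7.

**Remark 3.9.** Like Jung's theorem, Theorem 3.6 concerns all sequences satisfying (C1) and (C2). Its counterexample uses parameters with zero terms, which (C1) permits. The theorem does not characterize the operators that work for one prescribed sequence, such as $\alpha_n=1/(n+1)$.
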